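\documentclass{article}
\usepackage[round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Pn}{\hat P_n}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\MMR}{\operatorname{MMR}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Leb}{\operatorname{Leb}}

\title{Estimation Without the Entropy:\\ Slow Rates of the Exact Kernel Method of Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel method of moments (KMM) estimates a parameter by projecting the sample onto a set of moment restrictions in maximum mean discrepancy. Its existing theory holds fixed an entropy penalty that was introduced to ease computation. We ask what the estimator does when this penalty is absent or tends to zero, and we answer for the Gaussian kernel on compact sample spaces of any dimension. For polynomial restrictions, KMM is asymptotically a generalized method of moments. Its weights come from the uniform distribution on a ball, whatever the population, and without the penalty the ball has radius $\sqrt{\log n/\log\log n}$. For an analytic moment function combined with known polynomial moments, we find the exact rate exponent at almost every scale and location. Without the penalty it is $1/\rho$ for an entire function of order $\rho>2$. For the logistic function the estimator attains no polynomial rate, although the model is regular and correctly specified. Finally, for a polynomial conditional restriction, exact KMM is asymptotically equivalent to the maximum moment restriction estimator.
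\end{abstract}

\section{Introduction}
Moment restrictions describe a parameter through equations $E[\psi(X;\theta_0)]=0$ and leave the rest of the distribution free. Generalized empirical likelihood (GEL) fits such a model by reweighting the sample as little as possible until the equations hold. Under standard conditions the result is $\sqrt n$-consistent and efficient, whichever divergence measures the change \citep{qin,newey}.

\citet{kremer} proposed measuring the change by maximum mean discrepancy (MMD), which lets mass move away from the observations. They define an exact MMD profile, add an entropy penalty of strength $\epsilon$ to make its dual tractable, and suggest annealing $\epsilon$ to approach the exact problem. Their asymptotic analysis treats fixed $\epsilon>0$. This leaves a basic question: \emph{how well does the estimator that is being approximated perform?}

One might expect a parametric rate, since the empirical distribution converges in MMD at rate $n^{-1/2}$. However, the reproducing kernel Hilbert space (RKHS) of the Gaussian kernel contains no nonzero polynomial \citep{minh}. A signed measure can therefore correct a polynomial moment at arbitrarily small MMD cost. The exact profile is nontrivial only because candidate distributions must be nonnegative, and this constraint cannot be dropped in a local expansion. We show that it acts like an entropy penalty of strength $1/n$.

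\paragraph{Our Contributions}
\begin{enumerate}
\item For polynomial moment functions, we find the leading term of the MMD profile for every sequence $\epsilon_n\to0$, including $\epsilon_n=0$. It is a generalized method of moments (GMM) objective with an explicit weighting matrix.
\item For a regular overidentified model with one analytic moment function, we determine the rate exponent in terms of $\epsilon_n$ and the growth of that function in the complex plane. The exponent can be zero.
\item For a scalar polynomial conditional restriction, we show that exact KMM differs from the maximum moment restriction (MMR) estimator by $o_p(n^{-1/2})$.
\end{enumerate}
Section~\ref{sec:background} recalls the estimators. Section~\ref{sec:main} states the results and Section~\ref{sec:examples} applies them. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and limitations.

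\section{Background}\label{sec:background}
\paragraph{Method of Moments}
Let $x_1,\dots,x_n$ be independent draws from a distribution $P_0$ on $\X\subset\R^d$, with empirical distribution $\Pn$. We write $\nu f=\int f\,d\nu$ and $\psi_\theta=\psi(\cdot;\theta)$, where $\psi:\X\times\Theta\to\R^m$ and $\Theta\subset\R^p$. A GMM estimator minimizes $(\Pn\psi_\theta)^T\Sigma^{-1}(\Pn\psi_\theta)$. The efficient choice of $\Sigma$ is $\Omega_0=P_0[\psi_{\theta_0}\psi_{\theta_0}^T]$ \citep{hansen}.

\paragraph{Maximum Mean Discrepancy}
We use the kernel $k(x,x')=\exp(-|x-x'|^2/2)$. Any other fixed bandwidth reduces to this one by rescaling. For a finite signed measure $\nu$, put $\|\nu\|^2=\iint k\,d\nu\,d\nu$, so that $\operatorname{MMD}(P,Q)=\|P-Q\|$. This is a norm, and it is bounded by the total variation mass $|\nu|_1$.

\paragraph{Kernel Method of Moments}
Given a reference distribution $\omega$ and $\epsilon_n\ge0$, define
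\begin{equation}\label{eq:profile}
J(P)=\tfrac12\|P-\Pn\|^2+\epsilon_n\KL(P\|\omega),\qquad
R(\theta)=\inf\{J(P):P\psi_\theta=0\},
\end{equation}
where $P$ ranges over probability measures on $\X$. When $\epsilon_n=0$ the second term is omitted and we call the method \emph{exact}. The KMM estimator $\hat\theta$ is any measurable minimizer of $R$.

\paragraph{Conditional Moment Restrictions}
For observations $(x_i,z_i)$ and a scalar restriction $E[\psi(X;\theta_0)|Z]=0$, the exact profile minimizes $\frac12\|P-\Pn\|^2$ over distributions on $\X\times\Z$ with $E_P[\psi(X;\theta)|Z]=0$. The MMR estimator \citep{muandet,zhang} instead minimizes
\[
\MMR(\theta)=\frac1{n^2}\sum_{i,j}\psi(x_i;\theta)\,k(z_i,z_j)\,\psi(x_j;\theta).
\]

\section{KMM with Vanishing Regularization}\label{sec:main}
We treat polynomial restrictions first, since the other two results build on the same estimates. The proofs are in Appendix~\ref{sec:proofs}.

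\subsection{Our Setting}
\begin{assumption}\label{ass}
a) $\X$ is compact, and $P_0\ge c_0\Leb|_S$ for some cube $S\subset\X$ and $c_0>0$;
b) $\omega=(1-\alpha_n)\Pn+\alpha_nQ_n$, where $0\le\alpha_n\le1$, $\alpha_n=O_p(n^{-1})$, and $Q_n$ is any distribution on $\X$, possibly data-dependent;
c) $\epsilon_n\ge0$ is deterministic and tends to zero.
\end{assumption}
The reference distribution is the one in the theory of \citet{kremer}. Some restriction on $\X$ is needed. If $\X=\R$ and $\psi=x-\theta$, an arbitrarily small mass placed far away corrects the mean, and the exact profile vanishes identically.

The results depend on $n$ and $\epsilon_n$ through
\[
s=\min\{n,1/\epsilon_n\},\qquad N=\frac{\log s}{\log\log s}.
\]
Let $U_N$ be the uniform distribution on $\{x\in\R^d:|x|\le\sqrt N\}$. Let $v_N=(N/2)^{d/2}/\Gamma(1+d/2)$, which is $(2\pi)^{-d/2}$ times the volume of this ball.

\subsection{Polynomial Moment Restrictions}
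\begin{theorem}[Equivalence to GMM]\label{th:poly}
Let Assumption~\ref{ass} hold. Further assume that
a) $\psi(x;\theta)$ is a polynomial in $x$ of degree at most $D$, with coefficients that are $C^2$ on a neighborhood of $\Theta$;
b) $\Theta$ is compact and $\theta_0\in\operatorname{int}\Theta$ is the only solution of $P_0\psi_\theta=0$;
c) $\Omega_0$ is non-singular and $G_0=P_0\nabla_\theta\psi_{\theta_0}\in\R^{m\times p}$ has rank $p$.
Define
\[
\Sigma_N=\operatorname{Cov}_{U_N}(\psi_{\theta_0}),\qquad
T_n(\theta)=\big|\Sigma_N^{-1/2}\big(\Pn\psi_{\theta_0}+G_0(\theta-\theta_0)\big)\big|^2,
\]
and let $\tilde\theta$ minimize $T_n$ over $\R^p$. Then for every $A>0$,
\begin{equation}\label{eq:expansion}
2v_NR(\theta)=T_n(\theta)+o_p\big(T_n(\theta)+n^{-1}N^{-A}\big)
\end{equation}
uniformly over $|\theta-\theta_0|\le n^{-1/2}N^A$, and
\begin{equation}\label{eq:equivalence}
\big|\Sigma_N^{-1/2}G_0(\hat\theta-\tilde\theta)\big|^2=o_p\big(T_n(\tilde\theta)+n^{-1}N^{-A}\big).
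\end{equation}
\end{theorem}
Thus KMM weights the moments as if the data were uniform on a growing ball. Asymptotically, almost all of this ball lies outside the sample space. Neither the covariance $\Omega_0$ nor the shape of $\X$ enters the weights.

\begin{remark}
For $\epsilon_n=0$ we may take $\omega=\Pn$ in the proof. The distributions constructed there are then reweightings of the sample. Allowing new support points therefore does not change the leading term in \eqref{eq:expansion}.
\end{remark}

\subsection{Analytic Moment Functions}
Consider the classical problem of estimating a mean when some other means are known:
\begin{equation}\label{eq:side}
\psi(x;\theta)=\begin{pmatrix}u(x)\\ g(x)-\theta\end{pmatrix},\qquad g(x)=\sigma(a^Tx+b).
\end{equation}
Here $u$ is a nonempty vector of polynomials with $P_0u=0$ and non-singular covariance, $\sigma:\R\to\R$ is real analytic, and $(a,b)\in\R^{d+1}$ is fixed and known. The parameter set is a compact interval containing $g(\X)$. The sample mean of $g$ estimates $\theta_0=P_0g$ at rate $n^{-1/2}$, and GEL uses $u$ to reduce its variance.

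If $\sigma$ extends to an entire function, let
\[
\rho=\limsup_{r\to\infty}\frac{\log^+\log^+\max_{|z|=r}|\sigma(z)|}{\log r}
\]
be its order. Otherwise put $\rho=\infty$. The \emph{rate exponent} of KMM is
\[
\gamma(a,b)=\sup\{\gamma:\hat\theta-\theta_0=O_p(n^{-\gamma})\}.
\]

\begin{theorem}[Exact Rate Exponent]\label{th:rate}
Let Assumption~\ref{ass} hold in model \eqref{eq:side}. Suppose that $\epsilon_n=n^{-\tau}$ with $0<\tau<1$, or that $0\le\epsilon_n\le1/n$, in which case set $\tau=1$. Then for every $(a,b)$,
\[
\gamma(a,b)\ \ge\ \frac{1-\tau}{2}+\frac{\tau}{\max\{\rho,2\}}.
\]
If $2<\rho\le\infty$, equality holds for Lebesgue-almost every $(a,b)$.
\end{theorem}
The equality holds for each population satisfying the assumptions. No least favorable $P_0$ has to be chosen. In particular, if $\sigma$ is not entire, then for almost every $(a,b)$ the error of exact KMM is not $O_p(n^{-\gamma})$ for any $\gamma>0$.

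To see the mechanism, take $\epsilon_n=0$. The MMD gives moments of degree $j$ a weight of roughly $1/j!$. The cheapest way to repair an error of size $n^{-1/2}$ in $u$ turns out to change moments of degree close to $N$ by $n^{-o(1)}$. The estimator inherits these changes through the Taylor coefficients of $g$ at that degree, which have size about $(N!)^{-1/\rho}\approx n^{-1/\rho}$.

\subsection{Conditional Moment Restrictions}
\begin{theorem}[Equivalence to MMR]\label{th:cmr}
Consider exact KMM with the Gaussian kernel on a compact set $\X\times\Z\subset\R^d\times\R^{d'}$. Assume that
a) $P_0\ge c_0\Leb|_S\otimes P_Z$ and $P_Z\ge c_0\Leb|_{S'}$ for cubes $S\subset\X$, $S'\subset\Z$ and $c_0>0$, where $P_Z$ is the law of $Z$;
b) $\psi$ is scalar, satisfies condition a) of Theorem~\ref{th:poly}, and $\psi_{\theta_0}\not\equiv0$;
c) $\Theta$ is compact and $\theta_0\in\operatorname{int}\Theta$ is the only solution of $E[\psi(X;\theta)|Z]=0$;
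d) $E[D_0(Z)D_0(Z)^T]$ is non-singular, where $D_0(Z)=E[\nabla_\theta\psi(X;\theta_0)|Z]\in\R^p$.
Put $b_N=v_NE_{U_N}[\psi_{\theta_0}^2]$, with the ball taken in $\R^d$. Then for every $A>0$,
\[
\sup_{|\theta-\theta_0|\le An^{-1/2}}|2b_NR(\theta)-\MMR(\theta)|=o_p(n^{-1}),
\qquad\text{and}\qquad
\hat\theta-\hat\theta^{\MMR}=o_p(n^{-1/2}).
\]
\end{theorem}
Exact KMM is thus $\sqrt n$-consistent in this model. It shares the asymptotic variance of MMR, which in general exceeds the efficiency bound \citep[see][]{li}.

\section{Examples}\label{sec:examples}
\paragraph{Testing a Mean}
Let $d=1$ and $\psi=x-\theta$. Then $\Sigma_N=N/3$ and $v_N=\sqrt{2N/\pi}$, so \eqref{eq:expansion} gives an analogue of Wilks' theorem with a nonstandard scaling:
\[
nN^{3/2}R(\theta_0)\ \overset{d}{\to}\ \tfrac32\sqrt{\pi/2}\,\Var(X)\,\chi_1^2 .
\]

\paragraph{Instrumental Variable Regression}
Let $x=(y,t,z)$ and $\psi=z(y-\theta^Tt)$. By symmetry of the ball, $\Sigma_N$ is a multiple of the identity. By \eqref{eq:equivalence}, KMM is first-order equivalent to unweighted GMM.

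\paragraph{A Third Moment with Known Mean}
Let $d=1$, $E[X]=0$ and $\psi=(x,\,x^3-\theta)^T$. Then
\[
\Sigma_N=\begin{pmatrix}N/3&N^2/5\\N^2/5&N^3/7\end{pmatrix},\qquad
\tilde\theta=\Pn x^3-\tfrac35N\,\Pn x,\qquad T_n(\tilde\theta)=\frac{3(\Pn x)^2}{N}.
\]
Since $G_0^T\Sigma_N^{-1}G_0$ is a constant times $N^{-3}$, equation \eqref{eq:equivalence} yields
\begin{equation}\label{eq:third}
\frac{\sqrt n}{N}(\hat\theta-\theta_0)\ \overset{d}{\to}\ \mathcal N\big(0,\tfrac9{25}\Var(X)\big).
\end{equation}
So $\sqrt n$-consistency fails for \emph{every} sequence $\epsilon_n\to0$.

\begin{remark}
Theorem~B.2 of \citet{kremer} states that KMM has the efficient normal limit for each fixed $\epsilon>0$. A diagonal argument would give the same limit along some $\epsilon_n\to0$, contradicting \eqref{eq:third}. The conflict comes from a step in their proof that sets $E[k(X,\cdot)\otimes\psi(X;\theta_0)]$ to zero. This quantity is the kernel embedding of the nonzero measure $\psi_{\theta_0}P_0$, so it does not vanish. We use none of their asymptotic results.
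\end{remark}

\paragraph{Probit and Logit}
Table~\ref{tab} evaluates Theorem~\ref{th:rate} for three bounded analytic functions. The normal and logistic distribution functions look alike on the real line, but lie at opposite ends of the range of rates.

\begin{table}[h]
\centering
\caption{Rate exponents in model \eqref{eq:side}, for almost every $(a,b)$.}\label{tab}
\begin{tabular}{lccc}
\toprule
$\sigma(t)$ & $\rho$ & KMM, $\epsilon_n=n^{-1/2}$ & Exact KMM\\
\midrule
normal distribution function & $2$ & $\ge1/2$ & $\ge1/2$\\
$\exp(-t^4)$ & $4$ & $3/8$ & $1/4$\\
$1/(1+e^{-t})$ & $\infty$ & $1/4$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}
The closest work is that of \citet{kremer}, who introduced both profiles and derived their duals. We know of no earlier rate or limit distribution for exact KMM or for vanishing $\epsilon_n$. Wasserstein projections onto moment restrictions have a developed asymptotic theory with parametric rates \citep{blanchet,lin,starck}. \citet{schennach} showed that empirical likelihood can lose $\sqrt n$-consistency under misspecification with unbounded moment functions. Our models are correctly specified and our moment functions are bounded.

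In distributionally robust optimization, \citet{staib} relate MMD balls to the RKHS norm of the loss, and \citet{zhu} give a duality theory for losses outside the RKHS. \citet{bennett} obtain MMR from their variational method as its regularization tends to infinity. In Theorem~\ref{th:cmr} it arises with no regularization.

Our proofs use the explicit basis of the Gaussian RKHS due to \citet{steinwart}. The absence of polynomials from this and related spaces is due to \citet{minh} and \citet{dette}. On an interval, \citet{xu} studied how the norms of Gaussian interpolants of monomials grow. The power law they proposed also appears in Lemma~\ref{lem:ball}, which concerns series truncations and uses Karamata's Tauberian method. Moment matching up to degree of order $\log n/\log\log n$ is familiar from Gaussian mixtures \citep{wu,ma}. The last step of Theorem~\ref{th:rate} uses the propagation of smallness inequality of \citet{vessella}, in the form given by \citet{apraiz}.

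\section{Conclusion}\label{sec:conclusion}
With the Gaussian kernel, the entropy penalty controls the statistical behavior of KMM. Annealing it to zero can turn useful side information into an error that decays at no polynomial rate.

The results have several limitations. They concern a fixed bandwidth and a compact sample space. Since $N$ grows slowly ($N\approx5$ at $s=10^6$), the constants should not be read as finite-sample approximations. The lower bound in Theorem~\ref{th:rate} is proved along a subsequence of sample sizes, which suffices to determine the exponent, and it does not identify the exceptional null set. Rates for non-polynomial conditional restrictions remain open.

\appendix
\section{Proofs}\label{sec:proofs}
\subsection{Definitions and Preliminaries}
Positive constants $c,C$ do not depend on $n$ and may change between lines. We abbreviate ``with probability approaching one'' to w.p.a.1. Terms $o(1)$ in exponents are deterministic. We have $s\to\infty$ and $s\le n$, and by Stirling's formula
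\[
N^C=s^{o(1)},\qquad C^N=s^{o(1)},\qquad \lfloor\lambda N\rfloor!=s^{\lambda+o(1)}\quad\text{for fixed }\lambda>0 .
\]

Let $w(x)=e^{-|x|^2/2}$ and $e_\beta(x)=w(x)x^\beta/\sqrt{\beta!}$ for multi-indices $\beta$. These functions form an orthonormal basis of the RKHS, and $k(x,x')=\sum_\beta e_\beta(x)e_\beta(x')$. Hence $\|\nu\|^2=\sum_\beta(\nu e_\beta)^2$.

Write $|q|$ for the Euclidean norm of the coefficients of a polynomial $q$. Let $\V$ be the space of polynomials of degree at most a fixed $D$, and let $|\ell|$ be the dual norm of $\ell\in\V^*$. The Taylor series of $q/w$ gives an expansion $q=\sum_\beta a_\beta(q)e_\beta$. For real $M>0$ define
\[
B_M(q,q')=\sum_{|\beta|\le M}a_\beta(q)a_\beta(q'),\qquad B_M(q)=B_M(q,q),\qquad
|\ell|_M=\sup_{0\ne q\in\V}\frac{\ell(q)}{B_M(q)^{1/2}} .
\]

\begin{lemma}\label{lem:ball}
As $M\to\infty$, $B_M(q)=(1+o(1))\,v_ME_{U_M}[q^2]$ uniformly in $q\in\V$. Moreover:
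\begin{enumerate}
\item[a)] For large $M$, $cM^{d/2}|q|^2\le B_M(q)\le CM^{D+d/2}|q|^2$. Hence $M^{-C}|\ell|\le|\ell|_M\le CM^{-d/4}|\ell|$.
\item[b)] $\lim_{\lambda\to1}\limsup_{M\to\infty}\sup_{q\ne0}|B_{\lambda M}(q)/B_M(q)-1|=0$.
\item[c)] For $0<\lambda<1$, $\limsup_{M\to\infty}\sup_{q\ne0}B_{\lambda M}(q)/B_M(q)<1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y,Y'$ be independent standard normal vectors and $f_\xi(x)=e^{\xi^Tx}$. Since $f_\xi(x)/w(x)=E[e^{(\xi+Y)^Tx}]$, we have $a_\beta(f_\xi)=E[(\xi+Y)^\beta]/\sqrt{\beta!}$. For $0<t<1$, Gaussian integration gives the Mehler-type identity
\[
\sum_\beta t^{|\beta|}a_\beta(f_\xi)a_\beta(f_{\xi'})
=E\big[e^{t(\xi+Y)^T(\xi'+Y')}\big]
=(1-t^2)^{-d/2}\exp\Big(\frac{2t\,\xi^T\xi'+t^2(\xi^T\xi+\xi'^T\xi')}{2(1-t^2)}\Big).
\]
The series converges locally uniformly for complex $\xi,\xi'$. Fix $h>0$, set $t=e^{-h/M}$, divide $\xi$ and $\xi'$ by $\sqrt M$, and multiply by $M^{-d/2}$. The right side then converges locally uniformly to
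\[
(2h)^{-d/2}e^{(\xi+\xi')^T(\xi+\xi')/(4h)}=(2\pi)^{-d/2}\int f_\xi f_{\xi'}\,e^{-h|x|^2}dx .
\]
Differentiating at $\xi=\xi'=0$ shows that, for $q\in\V$ and $q_M=q(\cdot/\sqrt M)$,
\[
M^{-d/2}\sum_\beta e^{-h|\beta|/M}a_\beta(q_M)^2\ \to\ (2\pi)^{-d/2}\int q^2e^{-h|x|^2}dx .
\]
Both sides are Laplace transforms in $h$ of positive measures on $[0,\infty)$, and the limit measure has no atoms. Convergence of such transforms for all $h>0$ implies convergence of the distribution functions at continuity points \citep[Section XIII.1]{feller}. Thus
\[
M^{-d/2}B_M(q_M)\ \to\ (2\pi)^{-d/2}\int_{|x|\le1}q^2\,dx=M^{-d/2}v_ME_{U_M}[q_M^2].
\]
These are quadratic forms in $q$ on a finite-dimensional space, and the limit is positive definite. Their ratio therefore tends to one uniformly. Since $q\mapsto q_M$ is a bijection of $\V$, the first claim follows.

Now put $\bar q=q(\sqrt M\,\cdot)$. Part a) follows because $E_{U_M}[q^2]$ is comparable to $|\bar q|^2$ and $|q|\le|\bar q|\le M^{D/2}|q|$. The ratio in b) and c) equals $(1+o(1))\int_{|x|^2\le\lambda}\bar q^2/\int_{|x|^2\le1}\bar q^2$. Both parts follow from compactness of the unit sphere of $\V$.
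\end{proof}

Choose $L\ge1$ with $|x|\le L$ on $\X$. On $\X$ we have $\sum_{|\beta|=j}e_\beta^2\le L^{2j}/j!$, and so $\sum_{|\beta|=j}|a_\beta(q)e_\beta|\le B_j(q)^{1/2}L^j/\sqrt{j!}$. Summing over $j>\lambda N$ for fixed $\lambda>0$ gives
\begin{equation}\label{eq:tail}
\sup_\X\Big(\sum_{|\beta|>\lambda N}e_\beta^2\Big)^{1/2}\le s^{-\lambda/2+o(1)},\qquad
\sup_\X\sum_{|\beta|>\lambda N}|a_\beta(q)e_\beta|\le s^{-\lambda/2+o(1)}|q| .
\end{equation}
By the Cauchy--Schwarz inequality, every signed measure $\nu$ on $\X$ and every $q\in\V$ therefore satisfy
\begin{equation}\label{eq:trunc}
|\nu q|\le B_{\lambda N}(q)^{1/2}\|\nu\|+s^{-\lambda/2+o(1)}|q|\,|\nu|_1 .
\end{equation}

\subsection{The Cost of Changing Polynomial Moments}
Call a sequence of distributions $\pi$ on $\X$ \emph{admissible} if $\pi(w^2q^2)\ge C^{-N}|q|^2$ for all polynomials $q$ of degree at most $2N$.

A fixed distribution that dominates a multiple of Lebesgue measure on a cube is admissible. To see this, expand $q$ in the orthonormal tensor Legendre polynomials of the cube. Up to degree $2N$, both their number and their coefficients are at most $C^N$.

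The reference distribution $\omega$ is admissible w.p.a.1. Indeed, the Gram matrices of $(wx^\beta)_{|\beta|\le2N}$ under $\Pn$ and $P_0$ differ by $O_p(C^Nn^{-1/2})$ in Frobenius norm. This is negligible against the smallest eigenvalue under $P_0$, which is at least $n^{-o(1)}$. Finally, $\omega\ge\Pn/2$ w.p.a.1.

\begin{lemma}\label{lem:match}
Let $\pi$ be admissible and $n$ large.
\begin{enumerate}
\item[a)] For any numbers $(t_\beta)_{|\beta|\le2N}$ there is a function $\phi$, depending linearly on them, with $\pi(\phi\,wx^\beta)=t_\beta$ and $\|\phi\|_\infty\le s^{o(1)}\max|t_\beta|$.
\item[b)] Fix $0<\lambda<1$. For every $\ell\in\V^*$ there is a function $\phi$ with $\pi(\phi q)=\ell(q)$ for all $q\in\V$ and, uniformly in $\ell$,
\[
\|\phi\|_\infty\le s^{\lambda/2+o(1)}|\ell|,\qquad \|\phi\pi\|\le(1+o(1))|\ell|_{\lambda N}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For a), take $\phi$ in the span of $(wx^\beta)_{|\beta|\le2N}$ and invert the Gram matrix.

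For b), put $M=\lambda N$. Given $\ell'\in\V^*$, choose $q'\in\V$ with $B_M(q',\cdot)=\ell'$, so that $B_M(q')^{1/2}=|\ell'|_M$. Apply a) with $t_\beta=\sqrt{\beta!}\,a_\beta(q')$ for $|\beta|\le M$ and $t_\beta=0$ otherwise. Since $\beta!\le|\beta|!$, this gives $\|\phi\|_\infty\le s^{\lambda/2+o(1)}|\ell'|$. The measure $\nu=\phi\pi$ satisfies
\[
\nu e_\beta=a_\beta(q')\,1\{|\beta|\le M\}\qquad(|\beta|\le2N).
\]
Bounding the terms of degree above $2N$ by \eqref{eq:tail}, we obtain for large $n$
\[
|\nu q-\ell'(q)|\le s^{-1/2}|\ell'||q|,\qquad \|\nu\|\le|\ell'|_M+s^{-1/2}|\ell'| .
\]
The linear map $\ell'\mapsto\nu|_\V$ is thus within $s^{-1/2}$ of the identity. So $\ell$ has a preimage $\ell'$ with $|\ell'-\ell|\le2s^{-1/2}|\ell|$. By Lemma~\ref{lem:ball}a), $s^{-1/2}|\ell|=o(|\ell|_M)$, and the claim follows.
\end{proof}

For every distribution $P$, the difference $\nu=P-\omega$ satisfies
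\begin{equation}\label{eq:two}
\|\nu\|\le\sqrt{2J(P)}+2\alpha_n,\qquad |\nu|_1\le\sqrt s\,\big(\sqrt{2J(P)}+2n^{-1/2}\big).
\end{equation}
The second bound follows from Pinsker's inequality if $s=1/\epsilon_n$, and from $|\nu|_1\le2$ if $s=n$. This is where nonnegativity takes over the role of the entropy.

\begin{proposition}\label{prop:cost}
Under Assumption~\ref{ass}, for every $\eta>0$ there is $c>0$ such that the following hold w.p.a.1.
\begin{enumerate}
\item[a)] For every distribution $P$, the functional $\ell=(P-\omega)|_\V$ satisfies
\[ |\ell|_N\le(1+\eta)\sqrt{2J(P)}+n^{-1/2}s^{-c}. \]
\item[b)] For every $\ell\in\V^*$ with $\ell(1)=0$ and $|\ell|\le n^{-1/2}s^c$, there is a distribution $P$ with $(P-\omega)|_\V=\ell$ and
\[ \sqrt{2J(P)}\le(1+\eta)|\ell|_N+n^{-1/2}s^{-c}. \]
\end{enumerate}
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:ball}b), choose $\kappa\in(0,1)$ so that $B_{(1\pm\kappa)N}^{1/2}$ and $B_N^{1/2}$ are eventually within a factor $1+\eta/2$ of each other. Set $c=\kappa/8$, and note that $\alpha_n=o_p(n^{-1/2}s^{-c})$.

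For a), insert \eqref{eq:two} into \eqref{eq:trunc} with $\lambda=1+\kappa$. For $B_N(q)=1$ we have $|q|\le C$, and hence
\[
|\ell(q)|\le(1+\eta/2)\big(\sqrt{2J(P)}+2\alpha_n\big)+s^{-\kappa/2+o(1)}\big(\sqrt{2J(P)}+2n^{-1/2}\big).
\]

For b), apply Lemma~\ref{lem:match}b) with $\pi=\omega$ and $\lambda=1-\kappa$. Then $\omega\phi=0$ and $\|\phi\|_\infty\le(s/n)^{1/2}s^{-2c}<1$, so $P=(1+\phi)\omega$ is a distribution. Since $\epsilon_n\le1/s$,
\[
\epsilon_n\KL(P\|\omega)\le\epsilon_n\,\omega(\phi^2)\le n^{-1}s^{-4c}.
\]
Combining this with $\|P-\Pn\|\le\|\phi\omega\|+2\alpha_n$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:poly} (Equivalence to GMM)}
\begin{proof}
The constant $1$ and the components of $\psi_{\theta_0}$ are linearly independent, because $P_0\psi_{\theta_0}=0$ and $\Omega_0$ is non-singular. Lemma~\ref{lem:ball}a) and the triangle inequality therefore give, for fixed $\lambda>0$,
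\begin{equation}\label{eq:perturb}
B_{\lambda N}(h^T\psi_\theta-t)=(1+o(1))B_{\lambda N}(h^T\psi_{\theta_0}-t)
\end{equation}
uniformly over $h\in\R^m$, $t\in\R$ and $|\theta-\theta_0|\le n^{-1/4}$.

Let $\Theta_n=\{\theta:|\theta-\theta_0|\le n^{-1/2}N^A\}$. A distribution $P$ is feasible at $\theta$ exactly when $\ell=(P-\omega)|_\V$ satisfies $\ell(\psi_\theta)=-\omega\psi_\theta$. Let $\delta(\theta)$ be the smallest value of $|\ell|_N$ under this constraint and $\ell(1)=0$. It equals the norm of the prescribed functional on the span of $1$ and $\psi_\theta$. By \eqref{eq:perturb} and Lemma~\ref{lem:ball}, uniformly on $\Theta_n$,
\[
\delta(\theta)^2=\sup_{h\ne0,\,t}\frac{(h^T\omega\psi_\theta)^2}{B_N(h^T\psi_\theta-t)}
=\frac{1+o(1)}{v_N}\,\big|\Sigma_N^{-1/2}\omega\psi_\theta\big|^2 .
\]
The eigenvalues of $\Sigma_N$ lie in $[N^{-C},N^C]$. Taylor expansion of the finitely many coefficients of $\psi$ gives, uniformly on $\Theta_n$,
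\[
\omega\psi_\theta=\Pn\psi_{\theta_0}+G_0(\theta-\theta_0)+O_p(n^{-1}N^{2A}).
\]
In particular the minimizing $\ell$ has $|\ell|=O_p(n^{-1/2}N^C)$, so both parts of Proposition~\ref{prop:cost} apply. For each $\eta>0$ they give, w.p.a.1 on all of $\Theta_n$,
\[
\frac{\delta(\theta)-n^{-1/2}s^{-c}}{1+\eta}\le\sqrt{2R(\theta)}\le(1+\eta)\delta(\theta)+n^{-1/2}s^{-c}.
\]
Since $s^{-c}$ decays faster than every power of $N$, this proves \eqref{eq:expansion}.

Next we localize the estimator. We have $R(\hat\theta)\le R(\theta_0)=O_p(n^{-1})$. Proposition~\ref{prop:cost}a) holds for all $P$, so $|\omega\psi_{\hat\theta}|=O_p(n^{-1/2}N^C)$. Also $\sup_\Theta|(\omega-P_0)\psi_\theta|=O_p(n^{-1/2})$, and conditions b) and c) imply $|P_0\psi_\theta|\ge c|\theta-\theta_0|$ on $\Theta$. Hence $\hat\theta-\theta_0=O_p(n^{-1/2}N^C)$. The same bound holds for $\tilde\theta$ by the eigenvalue bounds on $\Sigma_N$.

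It suffices to prove \eqref{eq:equivalence} for large $A$, and then $\hat\theta,\tilde\theta\in\Theta_n$ w.p.a.1. From $R(\hat\theta)\le R(\tilde\theta)$ and \eqref{eq:expansion},
\[
T_n(\hat\theta)-T_n(\tilde\theta)=o_p\big(T_n(\tilde\theta)+n^{-1}N^{-A}\big).
\]
The left side equals $|\Sigma_N^{-1/2}G_0(\hat\theta-\tilde\theta)|^2$, because $\tilde\theta$ minimizes the quadratic $T_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rate} (Exact Rate Exponent)}
\begin{lemma}[Propagation of Smallness]\label{lem:small}
Let $K\subset\R^{d+1}$ be a closed ball centered at $0$, let $W$ be a complex neighborhood of $2K$, and let $\eta>0$. There are $C,\vartheta,r>0$ with the following property. Suppose $F$ is holomorphic on $W$, real at real points, and $|F|\le1$. If $|F|\le\xi\le1$ on a subset of $K$ of measure at least $\eta$, then $|F|\le C\xi^\vartheta$ on the complex polydisc of radius $r$ about $0$.
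\end{lemma}
\begin{proof}
Theorem~4 of \citet{apraiz} states the following. If $f$ is real analytic with $|\partial^\beta f|\le|\beta|!\,r_0^{-|\beta|}$ on $2K$, and $E\subset K$ has positive measure, then
\[
\sup_K|f|\le C\Big(|E|^{-1}\int_E|f|\Big)^{\vartheta_0},
\]
where $C,\vartheta_0>0$ depend only on $K$, $r_0$ and $|E|$. Cauchy's estimates verify the derivative bound for $F$. Taking a subset of measure exactly $\eta$ gives $\sup_K|F|\le C\xi^{\vartheta_0}$.

Choose $r$ so that $W$ contains the closed polydisc of radius $2r$ and $K$ contains $[-2r,2r]^{d+1}$. By the two-constants theorem on half-discs, a holomorphic function bounded by $1$ on $|z|\le2r$ and by $\xi'\le1$ on the real diameter is bounded by $\xi'^{\,\vartheta_1}$ on $|z|\le r$, for an absolute $\vartheta_1>0$. Apply this to each variable in turn.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Here $s=n^\tau$. Take $D$ to be the largest degree in $u$, and put $\bar\rho=\max\{\rho,2\}$.

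\emph{Step 1: the fitted distribution.}
Let $\delta$ be the minimum of $|\ell|_N$ subject to $\ell(1)=0$ and $\ell(u)=-\omega u$. The vector $\sqrt n\,\omega u$ has a non-degenerate normal limit. By Lemma~\ref{lem:ball}a),
\begin{equation}\label{eq:delta}
\delta=o_p(n^{-1/2}),\qquad\text{and}\qquad \delta\ge n^{-1/2}N^{-C}\ \text{ w.p.a.1}.
\end{equation}
Proposition~\ref{prop:cost}b) shows that the infimum of $\sqrt{2J(P)}$ over $Pu=0$ is at most $(1+o_p(1))\delta$. When finite, this infimum is attained at a unique $P^*$, by weak compactness, lower semicontinuity and strict convexity. Since $Pg\in\Theta$ for every $P$, we have $\hat\theta=P^*g$. Note that $P^*$ does not depend on $(a,b)$.

Put $\nu=P^*-\omega$ and $\mu=\sqrt{n/s}\,\nu$. By \eqref{eq:two} and \eqref{eq:delta},
\begin{equation}\label{eq:mu}
\|\nu\|\le(1+o_p(1))\delta,\qquad\text{and w.p.a.1}\quad\|\mu\|\le s^{-1/2},\quad|\mu|_1\le3 .
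\end{equation}
Define $F(a,b)=\int\sigma(a^Tx+b)\,d\mu(x)$. Since $(\omega-P_0)g=O_p(n^{-1/2})$,
\begin{equation}\label{eq:error}
\hat\theta-\theta_0=\sqrt{s/n}\,\big(F(a,b)+O_p(s^{-1/2})\big).
\end{equation}

\emph{Step 2: the upper bound.}
We claim that for each closed ball $K$ about $0$ there is a complex neighborhood $W$ of $2K$ such that w.p.a.1
\begin{equation}\label{eq:upper}
\sup_W|F|\le s^{-1/\bar\rho+o(1)} .
\end{equation}
If $\rho=\infty$, this follows from $|\mu|_1\le3$, since $\sigma$ has a bounded holomorphic extension near every compact interval.

Otherwise take any bounded $W$ and any $\rho'>\bar\rho$. The entire function $\sigma(a^Tx+b)e^{x^Tx/2}=\sum_\beta c_\beta x^\beta$ is bounded by $C\exp(|x|^{\rho'})$ on $\mathbb C^d$, uniformly in $(a,b)\in W$. Cauchy's estimate on the polydisc of radius $j^{1/\rho'}$ gives $|c_\beta|\le C^{j+1}(j!)^{-1/\rho'}$ for $|\beta|=j$. By \eqref{eq:mu}, $|\mu(wx^\beta)|\le\min\{\sqrt{j!/s},\,3L^j\}$. Hence
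\[
|F|\le s^{-1/2}\sum_{j\le N}C^{j+1}(j!)^{1/2-1/\rho'}+\sum_{j>N}C^{j+1}(j!)^{-1/\rho'}\le s^{-1/\rho'+o(1)} .
\]
Letting $\rho'\downarrow\bar\rho$ proves \eqref{eq:upper}. With \eqref{eq:error}, this gives the inequality in the theorem. From now on let $\rho>2$.

\emph{Step 3: some moment of $\mu$ is large.}
Fix $\kappa\in(0,1)$. We claim that w.p.a.1
\begin{equation}\label{eq:large}
\max_{|\beta|\le(1+3\kappa)N}|\mu(x^\beta)|\ge s^{-\kappa}.
\end{equation}
The norm of $\nu$ on the span of $1$ and $u$, relative to $B_N^{1/2}$, is $\delta$. So this span contains a polynomial $q$ with $B_N(q)=1$ and
\[
\delta=\nu q=\sum_\beta a_\beta(q)\,\nu e_\beta .
\]
The terms with $|\beta|\le(1-\kappa)N$ contribute at most $B_{(1-\kappa)N}(q)^{1/2}\|\nu\|$. By Lemma~\ref{lem:ball}c) and \eqref{eq:mu}, this is at most $(1-c_\kappa)\delta$ w.p.a.1, for some $c_\kappa>0$. By \eqref{eq:tail}, the terms with $|\beta|>(1+\kappa)N$ contribute at most
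\[
s^{-(1+\kappa)/2+o(1)}|\nu|_1\le n^{-1/2}s^{-\kappa/2+o(1)}=o(\delta).
\]
At most $N^C$ terms remain, and in each of them $|a_\beta(q)|\le N^C$. So some $\beta$ with $(1-\kappa)N<|\beta|\le(1+\kappa)N$ has $|\nu e_\beta|\ge n^{-1/2}N^{-C}$. Since $\beta!\ge|\beta|!/d^{|\beta|}\ge s^{1-\kappa-o(1)}$, it follows that
\[
|\mu(wx^\beta)|\ge s^{-\kappa/2-o(1)} .
\]
Now expand $w=\sum_j(-|x|^2/2)^j/j!$. The terms with $j>\kappa N$ contribute at most $s^{-\kappa+o(1)}$ to $\mu(wx^\beta)$. The rest of $wx^\beta$ is a polynomial of degree at most $(1+3\kappa)N$, whose coefficients have absolute sum at most $e^{d/2}$. This proves \eqref{eq:large}.

\emph{Step 4: $F$ is large somewhere.}
There are integers $l_i\to\infty$ with
\[
|\sigma^{(l_i)}(0)|/l_i!\ge(l_i!)^{-1/\rho-o(1)} .
\]
For entire $\sigma$, this is the classical formula for the order in terms of Taylor coefficients. Otherwise the Taylor series at $0$ has a finite radius of convergence, and the Cauchy--Hadamard formula applies.

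Let $n_i$ be the largest $n$ with $(1+3\kappa)N\le l_i$. Along $n=n_i$ we have $l_i\sim(1+3\kappa)N$ and $l_i!=s^{1+3\kappa+o(1)}$. For $|\beta|\le l_i$, the coefficient of $a^\beta b^{l_i-|\beta|}$ in the Taylor series of $F$ is
\[
\frac{\sigma^{(l_i)}(0)\,\mu(x^\beta)}{\beta!\,(l_i-|\beta|)!},
\]
and the denominator is at most $l_i!$. Let $\Delta$ be a fixed polydisc about $0$, of radius $r$, on which $F$ is holomorphic. By \eqref{eq:large} and Cauchy's estimate, w.p.a.1 along $n_i$,
\begin{equation}\label{eq:lower}
\sup_\Delta|F|\ge r^{l_i}s^{-(1+3\kappa)/\rho-\kappa-o(1)}\ge s^{-1/\rho-3\kappa}.
\end{equation}

\emph{Step 5: almost every $(a,b)$.}
For $t>0$, let $E_t$ be the measurable set of $(a,b)$ at which $|F(a,b)|\le s^{-1/\rho-t}$ w.p.a.1. By \eqref{eq:error} and $1/\rho<1/2$, every $(a,b)$ at which the inequality in the theorem is strict lies in $E_t$ for some rational $t>0$. It remains to show that each $E_t$ is null.

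Suppose instead that $E_t\cap K$ has measure $2\eta>0$ for some ball $K$ about $0$. By Fubini's theorem and dominated convergence, the part of $E_t\cap K$ on which $|F|>s^{-1/\rho-t}$ has expected measure tending to zero. So w.p.a.1, $|F|\le s^{-1/\rho-t}$ on a subset of $K$ of measure at least $\eta$. Divide $F$ by the bound in \eqref{eq:upper} and apply Lemma~\ref{lem:small}. We obtain a polydisc $\Delta$ and an exponent $\vartheta>0$, both independent of $\kappa$, such that w.p.a.1
\[
\sup_\Delta|F|\le s^{-1/\rho-\vartheta t+o(1)} .
\]
For $\kappa<\vartheta t/3$ this contradicts \eqref{eq:lower}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:cmr} (Equivalence to MMR)}
\begin{proof}
Here $s=n$. For a signed measure $\nu$ on $\X\times\Z$, define the signed measure $\nu^\theta$ on $\Z$ by $\nu^\theta h=\nu(\psi_\theta\otimes h)$. Then $P$ is feasible at $\theta$ exactly when $P^\theta=0$, and $\MMR(\theta)=\|\Pn^\theta\|^2$. Since $\psi_\theta$ is a bounded combination of finitely many monomials,
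\begin{equation}\label{eq:uniform}
\sup_{\theta\in\Theta}\|\Pn^\theta-P_0^\theta\|=O_p(n^{-1/2}).
\end{equation}
The polynomial $\psi_{\theta_0}$ is nonzero and has mean zero. It is therefore non-constant, and \eqref{eq:perturb} applies. Fix $\kappa\in(0,1)$.

\emph{Step 1: the lower bound.}
Let $h$ lie in the unit ball of the RKHS on $\Z$, so that $\|h\|_\infty\le1$. The function $\sum_{|\beta|\le M}a_\beta(\psi_\theta)e_\beta\otimes h$ has RKHS norm at most $B_M(\psi_\theta)^{1/2}$. The argument for \eqref{eq:trunc} thus gives
\begin{equation}\label{eq:product}
\|\nu^\theta\|\le B_{\lambda N}(\psi_\theta)^{1/2}\|\nu\|+n^{-\lambda/2+o(1)}|\nu|_1 .
\end{equation}
Taking $\nu=\Pn-P$ with $P$ feasible, we find uniformly over all $\theta$ with $R(\theta)<\infty$ that
\begin{equation}\label{eq:cmrlower}
\|\Pn^\theta\|\le B_{(1+\kappa)N}(\psi_\theta)^{1/2}\sqrt{2R(\theta)}+o(n^{-1/2}).
\end{equation}

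\emph{Step 2: a proxy for the sample.}
Let $\pi_X$ be uniform on $S$ and put $\pi=\pi_X\otimes P_Z$. Then $P_0\ge c\pi$, and $\pi$, $\pi_X$ and $P_Z$ are admissible in their respective dimensions. Apply Lemma~\ref{lem:match}a) in dimension $d+d'$, taking for $t_\beta$ the corresponding weighted moments of $\Pn-P_0$. Their maximum is $O_p(C^Nn^{-1/2})$. We obtain w.p.a.1 a measure $\tilde P=P_0+\phi_0\pi$ with $\|\phi_0\|_\infty\le n^{-1/2+o(1)}$ that agrees with $\Pn$ on all basis functions of degree at most $2N$.

Since $|\tilde P-\Pn|_1\le3$, the bounds \eqref{eq:tail}, \eqref{eq:trunc} and \eqref{eq:product} with $\lambda=2$ give, uniformly in $\theta$,
\begin{equation}\label{eq:proxy}
\|\tilde P-\Pn\|+|\tilde P1-1|+|(\tilde P-\Pn)\psi_\theta|+\|\tilde P^\theta-\Pn^\theta\|\le n^{-1+o(1)} .
\end{equation}

\emph{Step 3: the upper bound.}
All estimates in this step are uniform over $|\theta-\theta_0|\le An^{-1/2}$. We have $\tilde P^\theta=\xi P_Z$, where
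\[
\xi(z)=E[\psi_\theta(X)-\psi_{\theta_0}(X)\,|\,Z=z]+\int\psi_\theta(x)\phi_0(x,z)\,d\pi_X(x).
\]
Thus $\|\xi\|_\infty\le n^{-1/2+o(1)}$, and $\bar\xi=P_Z\xi=O_p(n^{-1/2})$ by \eqref{eq:proxy}.

Put $M=(1-\kappa)N$. Apply Lemma~\ref{lem:match}b) to the functionals of least norm $|\cdot|_M$ with the values prescribed below. This gives signed measures $\chi,\chi_0$ on $\X$, with $\pi_X$-densities bounded by $n^{(1-\kappa)/2+o(1)}$, such that
\begin{align*}
&\chi\psi_\theta=1, &&\|\chi\|^2\le(1+o(1))/B_M(\psi_\theta),\\
&\chi_0\psi_\theta=1,\quad\chi_01=0, &&\|\chi_0\|^2\le(1+o(1))/\min_tB_M(\psi_\theta-t).
\end{align*}
The leading homogeneous part of $\psi_{\theta_0}$ has positive degree, so $\Var_{U_M}(\psi_{\theta_0})/E_{U_M}[\psi_{\theta_0}^2]$ has a positive limit. By Lemma~\ref{lem:ball} and \eqref{eq:perturb}, both $\|\chi\|$ and $\|\chi_0\|$ are therefore $O(b_N^{-1/2})$.

Next apply Lemma~\ref{lem:match}b) on $\Z$, with $D=0$ and $\lambda=\kappa/2$. This gives a signed measure $\zeta$ with $\zeta1=1$, $\|\zeta\|=o(1)$, and $P_Z$-density bounded by $n^{\kappa/4+o(1)}$. Set
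\[
P'=\tilde P-\chi\otimes(\xi P_Z)+\bar\xi\,(\chi-\chi_0)\otimes\zeta .
\]
The second term enforces the restriction and the third restores the mass: $(P')^\theta=0$ and $P'1=\tilde P1$. The $\pi$-density of $P'-P_0$ is bounded by $n^{-\kappa/4+o(1)}$, so $P'\ge0$ w.p.a.1. Hence $P'/P'1$ is feasible. The MMD norm is multiplicative on product measures, so \eqref{eq:proxy} gives
\[
\sqrt{2R(\theta)}\le(1+o(1))B_{(1-\kappa)N}(\psi_\theta)^{-1/2}\|\Pn^\theta\|+o_p\big((nb_N)^{-1/2}\big).
\]
On this neighborhood $\|\Pn^\theta\|=O_p(n^{-1/2})$. Combine the last display with \eqref{eq:cmrlower}, and let $\kappa\downarrow0$ using Lemma~\ref{lem:ball} and \eqref{eq:perturb}. This proves the first claim.

\emph{Step 4: the estimators.}
The kernel embedding of $P_0^\theta$ is a $C^2$ function of $\theta$. The embedding is injective on signed measures. So by c) this function vanishes only at $\theta_0$, and by d) its derivative $t\mapsto(t^TD_0)P_Z$ at $\theta_0$ is injective. Hence $\|P_0^\theta\|\ge c|\theta-\theta_0|$ on $\Theta$. With \eqref{eq:uniform}, this gives $\hat\theta^{\MMR}-\theta_0=O_p(n^{-1/2})$.

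For KMM we have $R(\hat\theta)\le R(\theta_0)=O_p((nb_N)^{-1})$. Then \eqref{eq:cmrlower} and \eqref{eq:uniform} give $\hat\theta-\theta_0=O_p(n^{-1/2}N^C)$. Now \eqref{eq:perturb} shows that $B_{(1+\kappa)N}(\psi_{\hat\theta})=O_p(b_N)$, and a second use of \eqref{eq:cmrlower} gives $\hat\theta-\theta_0=O_p(n^{-1/2})$.

Finally, put $\theta=\theta_0+t/\sqrt n$. Uniformly over bounded $t$, both $n\MMR(\theta)$ and $2nb_NR(\theta)$ equal
\[
\big\|\sqrt n\,\Pn^{\theta_0}+(t^TD_0)P_Z\big\|^2+o_p(1).
\]
This quadratic in $t$ has a fixed positive definite Hessian and a minimizer $t_n=O_p(1)$. Both estimators therefore equal $\theta_0+t_n/\sqrt n+o_p(n^{-1/2})$.
\end{proof}
\end{document}
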